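# Delay Limits of Queue-Oblivious Scheduling in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scheduling (RS) and round robin (RR) select users without looking at their queues. We study how much delay performance such schedulers must give up, in the exact interacting-queue model with $K$ users per cell, Bernoulli arrivals of rate $\xi$, Rayleigh fading and no noise. In $n$ closely packed cells, RS and RR need $\xi$ exponentially small in $n$. Suppose instead that the cells are muted independently, with a common probability that varies in time but ignores the traffic. We show that, for a mean delay target $T\ge (K+1)/2+\varepsilon$, the largest rate that can be guaranteed over all $n$-cell deployments is of order
$$\frac{1}{n\,\bigl(1+(\log^*n-\log^*T)^+\bigr)},$$
where $\log^*$ is the iterated logarithm. For the infinite Poisson network, with fixed $T\ge K+1$ and $\xi\to0$, we construct a queue-oblivious scheduler that uses the node positions. Its delay outage exponent is within a factor $O(\log^*(1/\xi))$ of that of any fixed-power scheduler that does not observe the current fading, even a centralized one that sees every queue.

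## I. Introduction

Small access points (SAPs) are deployed irregularly and share one band, so a backlog in one cell slows down its neighbors. Simple schedulers are attractive because they need no signalling. Yang, Wang and Quek [1] compared the two simplest, RS and RR, both applied regardless of queue status. Assuming independent service across time, they found that RR gives each stable user equipment (UE) a smaller mean delay, and that it supports more UEs at a given delay outage. In their formulas the gain in delay is below a factor of two. This raises the question of how much more can be gained without ever looking at the queues.

Earlier cellular analyses bound the delay under a constant muting probability [2], approximate it through a fixed point [3], or give rate guarantees for periodic schedules when SAPs are kept apart [4]. The closest results concern the collision channel. There, Goldberg, MacKenzie, Paterson and Srinivasan [5] obtain constant mean delay at constant total load, and Cai et al. [6] study the value of a global clock under adversarial arrivals. Those protocols use the age of a packet, which a queue-oblivious scheduler does not know. We borrow three ideas: a rising access probability to clear a backlog, as in sawtooth protocols [7], [8]; instability triggered by a rare burst, as in [9]; and comparison with dominant systems [10].

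In this work we drop the independence assumption. We first construct a muting sequence for RR that keeps the delay near $(K+1)/2$, its value without interference or queueing, in every $n$-cell network with $\xi\le c/(n\log^*n)$. We then prove that no common muting sequence does better in order, and determine the tradeoff with the delay target. Finally, we apply both sides to the Poisson network of [1]. The $\log^*$ lower bound is proved for common muting sequences only. Over all queue-oblivious schedulers, our bounds differ by that factor.

## II. System Model

We use the downlink model of [1]. Each SAP has $K$ UEs in its Voronoi cell, and all SAPs use the same power. In a *finite network* the positions are otherwise arbitrary. In the *Poisson network* the SAPs form a Poisson process, of density one without loss of generality, and the UEs are independent and uniform in their cells. The path loss exponent is $\alpha>2$. Rayleigh fading is independent across links and slots, and there is no noise.

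Queues start empty. At the start of each slot, each UE's queue independently receives a packet with probability $\xi\in(0,1)$. Each SAP then selects at most one UE, and transmits if that queue is nonempty. The packet leaves if the signal-to-interference ratio exceeds $\theta>0$.

A general scheduler may use all positions, all queue lengths and the whole past, but not present or future fading. A scheduler is *queue-oblivious* if, given the positions, its selections are independent of all arrivals and fading.

*1) RS and RR:* Under RS, each SAP selects a uniform UE, independently across SAPs and slots. Under RR, it cycles through its UEs, advancing once per slot.

*2) Gated RS and RR:* A *gating sequence* is a sequence $p_1,p_2,\ldots$ in $[0,1]$ shared by the SAPs. It may be random, but is independent of the arrivals, the fading and the choices of RS. Given the sequence, each SAP is awake in slot $t$ with probability $p_t$, independently across SAPs and slots. An awake SAP selects the UE indicated by RS or RR, and any other SAP is silent. The protocols of [1] have $p_t\equiv1$, and the muting in [2] has constant $p_t$.

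## III. Analysis

### A. Preliminaries

*1) Service Rate:* Let UE $u$ have SAP $x_u$. When the SAPs in a set $A\ni x_u$ transmit, a transmission to $u$ succeeds with probability
$$\prod_{x\in A\setminus\{x_u\}}\frac1{1+g_{ux}},\qquad g_{ux}=\theta\,\frac{\|u-x_u\|^\alpha}{\|u-x\|^\alpha}\le\theta .\tag{1}$$
Given $A$, the outcomes at different UEs are independent.

Fix a queue-oblivious scheduler, a finite set $U$ of UEs and a nonincreasing function $\sigma$. The *reference system* contains only the queues of $U$, with the same arrivals and selections. In it, each of $m$ simultaneous transmissions succeeds independently with probability $\sigma(m)$.

**Lemma 1.** *Suppose that whenever $m$ UEs of $U$ are being served, each has true success probability at least (respectively, at most) $\sigma(m)$. Then the systems can be coupled so that the true queues are never longer (respectively, shorter) than the reference queues. Also, deleting packets or queues from a reference system never lengthens a queue.*

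*Proof:* Decide each success in both systems by one shared uniform variable per UE and slot. The system with longer queues has more transmitters, and hence smaller success probabilities. So if a queue has equal length in both systems and loses a packet in the longer system, it loses one in the other. The order is preserved by induction. ∎

*2) Mean Delay:* Let $Q_u(t)$ be the length of $u$'s queue in slot $t$, after arrivals.

**Definition 1.** *Given the positions, the mean delay of $u$ is*
$$\mathbf D_u=\limsup_{t\to\infty}\frac1{\xi t}\sum_{s=1}^t\mathbb E\,Q_u(s).$$
*In the Poisson network, the delay outage $P_{\rm out}(T)$ is the limiting fraction of UEs with $\mathbf D_u>T$, among those whose SAPs lie in a growing disc. Lower bounds refer to the lower limit and upper bounds to the upper limit, and both hold almost surely.*

By Little's law, $\mathbf D_u$ is the per-packet average of [1] for an ergodic queue.

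Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most $1$, and put
$$\ell(n,T)=1+(\log^*n-\log^*T)^+ .$$
Positive constants $c,C$ may depend on $K,\theta,\alpha$ and may change from line to line.

### B. Delay Analysis

We begin with the construction.

**Theorem 1.** *For each $\varepsilon\in(0,1]$ there is $c_\varepsilon=c_\varepsilon(K,\theta)>0$ with the following property. Let $n\ge2$ and $T\ge(K+1)/2+\varepsilon$. There is a gating sequence, depending only on $n,T,K,\varepsilon$, under which gated RR gives $\mathbf D_u\le T$ for every UE of every network with at most $n$ SAPs, provided that*
$$n\xi\le c_\varepsilon/\ell(n,T).$$
*This remains true if outside interference multiplies the success probabilities by factors that are always at least $1-\varepsilon/(40K)$.*

*Proof:* See Appendix A. ∎

For the converse, call $n\ge2$ SAPs an *$n$-cluster* if each of their UEs is at most three times as far from each of these SAPs as from its own.

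Such clusters exist. Let $\omega_1,\ldots,\omega_n$ be the $n$th roots of unity, and place
$$\text{SAP } i \text{ within } n^{-2}\text{ of }\omega_i,\qquad\text{its UEs within } n^{-2}\text{ of }3\omega_i. \tag{2}$$
For $j\ne i$ we have $2+8n^{-2}\le|3\omega_i-\omega_j|\le4$. Hence each UE is nearest to its own SAP, and the distance ratios are at most three.

**Theorem 2.** *Suppose that all UEs of an $n$-cluster, possibly inside a larger network, have $\mathbf D_u\le T$, where $1\le T<\infty$.*

1. *Under any scheduler, $n\xi\le C$.*
2. *Under gated RS or RR with any gating sequence, $n\xi\le C/\ell(n,T)$.*
3. *Under gated RS or RR with $p_t$ equal to a fixed constant, $\xi\le e^{-cn/T}$.*

*Proof:* See Appendix B. ∎

We now turn to the delay outage studied in [1].

**Theorem 3.** *In the Poisson network, fix a finite $T\ge K+1$ and write $L=\ln(1/\xi)$. For all sufficiently small $\xi$, the following hold, with constants that may depend on $T$.*

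1. *Under RS or RR, $P_{\rm out}(T)\ge\exp(-CL\ln L)$.*
2. *Under every scheduler, $P_{\rm out}(T)\ge\exp(-CL/\xi)$.*
3. *Some queue-oblivious scheduler, which uses $\xi$, the SAP positions, a common clock and shared randomness, achieves*
$$P_{\rm out}(T)\le\exp\Bigl(-\frac{cL}{\xi\,\log^*(1/\xi)}\Bigr).$$

*Proof:* See Appendix C. ∎

**Remark 1.** *The iterated logarithm arises as follows. A slot with access probability $p$ is efficient only when about $1/p$ queues are nonempty. To recover from a backlog of a given size, the schedule must reserve a share of slots of order $n\xi$ for that size, because it does not know when recovery is needed. Such a reserve fails exponentially rarely in the size it handles. The next reserve can therefore be exponentially larger, but not much more.*

**Remark 2.** *By Theorems 1 and 2, a gated cluster carries a total load of constant order only if $T$ is at least a fixed iterate of the logarithm of $n$, and any fixed iterate suffices for large $n$. Time division among the cells has delay of order $n$.*

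**Remark 3.** *These are scaling laws. The constants in the proofs are very conservative, and we make no numerical claim at the operating points simulated in [1].*

## IV. Conclusion

In dense clusters, RS and RR support exponentially less traffic than is possible, but almost none of this loss is due to ignoring the queues. A muting sequence drawn in advance recovers the optimal order of load up to an iterated logarithm, and that factor is necessary for common muting sequences. The construction also gives a nearly optimal light-traffic outage exponent in the Poisson network. It remains open whether some queue-oblivious scheduler outside the gated class removes the iterated logarithm.

## Appendix

### A. Proof of Theorem 1

Put $\eta=\varepsilon/(40K)$, $\beta=1/(1+\theta)$, $\lambda=nK\xi$ and $\ell=\ell(n,T)$. We may assume $T\le4Kn$, since lowering $T$ to $4Kn$ leaves $\ell=1$.

*1) Reduction.* The gating probability will be constant on each *round* of $K$ slots. Fix one position in the round. The UEs served in that position, one per cell, interact only with each other. By Lemma 1, it suffices to treat $n$ symmetric reference queues with $\sigma(m)=(1-\eta)\beta^{m-1}$. Each receives $\mathrm{Bin}(K,\xi)$ packets before each of its slots.

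Let $Y_r$ be the vector of these queue lengths just before service in round $r$, and let $|Y_r|$ be its sum. Over the $K$ slots ending at that service, the expected lengths of queue $u$ add up to $K(\mathbb EY_{r,u}-K\xi)+\xi K(K+1)/2$. Thus
$$\mathbf D_u\le\frac{K+1}2+K\Bigl(\frac{\overline{Y}_u}{K\xi}-1\Bigr),\tag{3}$$
where a bar denotes the upper limit of time-averaged expectations. By symmetry, $\overline Y_u/(K\xi)=\overline{|Y|}/\lambda$.

*2) The gating sequence.* Let $w_0$ be a large integer depending only on $K$ and $\varepsilon$. Set
$$\varphi=\eta/\ell,\qquad w_1=\max\{w_0,\lfloor T/(4K)\rfloor\},\qquad W=\max\{w_1,\lceil48n/\varphi\rceil\}.$$
Define $w_{j+1}=\min\{\lceil\exp(w_j^{1/3})\rceil,W\}$, stopping at the first index $J$ with $w_J=W$.

We claim that $J\le3\ell$. Without the truncation at $W$, the numbers $z_j=w_j^{1/6}$ satisfy $z_{j+1}\ge2^{z_j}$ and $2^{z_1}\ge T$. Hence $\log^*z_{\ell+2}>\log^*n$, so $w_{\ell+2}\ge n^2z_1^4\ge49n/\varphi$, where we used $\ell\le n$. Therefore $J\le\ell+2\le3\ell$.

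For $w\ge w_0$ put
$$f(w)=\max\{w^{-1/2},\varphi\},\qquad p(w)=\frac{24}{wf(w)},\qquad b(w)=\frac1{2p(w)} .$$
The function $b$ is increasing, and
$$\max\{\sqrt w,\varphi w\}/48=b(w)\le w,\qquad b(w_0)\ge1,\qquad b(W)\ge n .$$

We use $2J-1$ *tracks*, each of which has a deterministic value in every round:

- Constant track $j\le J$ always has value $w_j$.
- Descending track $j<J$ cycles through $w_{j+1}-1,\,w_{j+1}-2,\ldots,w_j$.

Independently in each round, draw at most one track. A track with current value $w$ is drawn with probability $f(w)$, and it sets the gating probability to $p(w)$. If no track is drawn, the gating probability is $1$. The total probability of the tracks is at most $2\sum_j(w_j^{-1/2}+\varphi)\le7\eta$ for large $w_0$.

Let $\delta=(1+\xi)^K-1$. We take $c_\varepsilon$ so small that
$$\lambda\le\varphi/960,\qquad \delta\le2\lambda/n\le1/W. \tag{4}$$

*3) Following the tracks.* A *path* is a deterministic sequence $v_1,\ldots,v_r$ in which $v_s$ is the value of some track in round $s$ and $v_{s+1}\ge v_s-1$. Round $s$ *overflows* if more than $b(v_s)$ entries of $Y_s$ are nonzero. Let $G_s$ be the event that no round before $s$ overflows. For $y\ge0$ define
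$$h_y(q)=1+y(2^q-1),\qquad \Psi_y(Y)=\prod_ih_y(Y_i).$$
We claim that
$$M_s(y):=1+\mathbb E\bigl[(\Psi_y(Y_s)-1)\mathbf 1_{G_s}\bigr]\le e^{2\lambda yv_s}.\tag{5}$$

Consider a round that does not overflow, with state $Y$ and path value $v$. For a nonempty queue $i$, consider the event that the path's track is drawn, $i$ alone transmits, and it succeeds. These events are disjoint. Each has probability at least
$$f(v)p(v)(1-p(v))^{b(v)}(1-\eta)\ge f(v)p(v)/4=6/v.$$
Put $d_i=1-h_y(Y_i-1)/h_y(Y_i)$ for nonempty queues and $d_i=0$ otherwise. Any other departures only reduce $\Psi_y$. So its expectation after service is at most
$$\Psi_y(Y)\Bigl(1-\frac6v\sum_id_i\Bigr)\le\prod_ih_y(Y_i)\Bigl(1-\frac{6d_i}v\Bigr)\le\Psi_{y(1-3/v)}(Y).$$
The last step uses $h_y(q)-h_y(q-1)\ge y(2^q-1)/2$.

For arrivals $A\sim\mathrm{Bin}(K,\xi)$ we have $\mathbb E2^A=1+\delta$, and hence
$$\mathbb Eh_y(q+A)\le(1+y\delta)\,h_{y(1+\delta)}(q).$$
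By (4), $(1+y\delta)^n\le e^{2\lambda y}$ and $(1+\delta)(1-3/v)\le1-2/v$. Since $G_{s+1}\subseteq G_s$, it follows that
$$M_{s+1}(y)\le e^{2\lambda y}M_s\bigl(y(1-2/v_s)\bigr).$$
Together with $M_1(y)\le e^{2\lambda y}$ and $v_s-1\le v_{s+1}$, this proves (5) by induction.

Now $\Psi_1(Y)=2^{|Y|}$, and $2\lambda v\le b(v)/10$ by (4). For $z\ge b(v_s)$, Markov's inequality gives
$$\mathbb P(G_s,\ |Y_s|\ge z)\le\frac{e^{2\lambda v_s}-1}{2^z-1}\le4\lambda v_se^{-z/2}.\tag{6}$$

*4) Large backlogs.* Fix $r$ and $j<J$, and build a path backwards from round $r$. Follow constant track $j$ back to the latest round in which descending track $j$ has value $w_j$. Follow that descent back to its start, and repeat with $j+1$ from the preceding round. On reaching constant track $J$, stay on it. Stop at round $1$.

This path ends at $w_j$. For each $k$ with $j\le k<J$, it spends at most $2w_{k+1}$ rounds in $[w_k,w_{k+1})$. In all other rounds its value is $W$, where overflow is impossible. Applying (6) at the first overflow and at round $r$ yields
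$$\pi_j:=\mathbb P\bigl(G_r^c\text{ or }|Y_r|>b(w_j)\bigr)\le8\lambda\sum_{k=j}^{J-1}w_{k+1}^2e^{-\sqrt{w_k}/96}.$$
Since $k\le w_k$ and $w_{k+1}\le2\exp(w_k^{1/3})$, for large $w_0$ we get
$$\sum_{j<J}b(w_{j+1})\pi_j\le64\lambda\sum_{w\ge w_0}w\,e^{3w^{1/3}-\sqrt w/96}\le\frac{\eta\lambda}2.\tag{7}$$
The constant path $v_s\equiv W$ never overflows. For it, (6) gives
$$\mathbb E\bigl[|Y_r|;\,|Y_r|>b(W)\bigr]\le4\lambda W\sum_{z>\sqrt W/48}ze^{-z/2}\le\frac{\eta\lambda}2 .$$
Write $b_1=b(w_1)$. Splitting the range of $|Y_r|$ at the points $b(w_j)$, we conclude that for all $r$,
$$\mathbb E\bigl[|Y_r|;\,|Y_r|>b_1\bigr]\le\eta\lambda.\tag{8}$$

*5) The case $T\ge4Kw_0$.* Use the path ending at $w_1$, which is the constant path if $J=1$. By (5) and Jensen's inequality,
$$\mathbb E[|Y_r|\mathbf 1_{G_r}]\le2\lambda w_1/\ln2\le3\lambda w_1.$$
By (7), $b_1\mathbb P(G_r^c)\le\eta\lambda$. Adding (8) gives $\mathbb E|Y_r|\le4\lambda w_1$. Then (3) gives $\mathbf D_u\le4Kw_1\le T$.

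*6) The case $T<4Kw_0$.* Now $w_1=w_0$, so $b_1\le w_0$ is bounded. A lone packet leaves with probability at least $1-8\eta$. The average departure rate is at most $\lambda$, so the time average of $\mathbb P(|Y_r|=1)$ is at most $\lambda/(1-8\eta)\le(1+10\eta)\lambda$.

For intermediate backlogs, consider $|Y|(|Y|-1)$. The arrivals before round $r$ raise its mean by at most $2\lambda\mathbb E|Y_r|$. A departure lowers it by at least $2(|Y_r|-1)$, which is at least $|Y_r|$ when $|Y_r|\ge2$. When $2\le|Y_r|\le b_1$, a departure has probability at least $\beta^{w_0}/2$.

The quantity starts at zero and stays nonnegative. Hence the time average of $\mathbb E[|Y_r|;\,2\le|Y_r|\le b_1]$ is at most $4\beta^{-w_0}\lambda$ times that of $\mathbb E|Y_r|$. With (8), which also shows that $\overline{|Y|}$ is finite,
$$\overline{|Y|}\le(1+11\eta)\lambda+4\beta^{-w_0}\lambda\,\overline{|Y|}.$$
For small $c_\varepsilon$ this gives $\overline{|Y|}\le(1+12\eta)\lambda$. By (3), $\mathbf D_u\le(K+1)/2+\varepsilon\le T$. ∎

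### B. Proof of Theorem 2

Here let $\beta=1/(1+3^{-\alpha}\theta)$. By (1), when $m$ SAPs of the cluster transmit, each succeeds with probability at most $\beta^{m-1}$.

*Part 1.* The cluster delivers at most $C_0=\max_m m\beta^{m-1}$ packets per slot in expectation. If $nK\xi>C_0$, its expected backlog grows linearly. Hence $nK\xi\le C_0$.

For the other parts, Lemma 1 lets us work in the reference system with $\sigma(m)=\beta^{m-1}$.

*Part 3.* Let $p_t\equiv p$. A packet must wait for its SAP to wake, so $T\ge1/p$. While all queues are nonempty, each is served at average rate
$$\frac pK\bigl(1-(1-\beta)p\bigr)^{n-1}\le e^{-(1-\beta)(n-1)/T}.$$
Suppose $\xi$ exceeds this rate. Observed every $K$ slots, the queues then move as random walks with positive drift until one of them empties. From a sufficiently large state, they all stay nonempty and grow linearly with positive probability. Such a state is reached with positive probability, so the delay is infinite, a contradiction.

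*Part 2.* Keep one UE per cell. Under RR, keep the one indicated in slots divisible by $K$. Given the gating sequence, these $n$ UEs are selected independently with a common probability $q_t$ in slot $t$. Put $\lambda=n\xi\le C_0$. Their time-averaged expected total backlog has upper limit at most $\lambda T$.

Let $\psi(x)=\min\{x,1/x\}$, with $\psi(0)=0$. If $h$ queues are nonempty in slot $t$, the expected number of departures is
$$hq_t\bigl(1-(1-\beta)q_t\bigr)^{h-1}\le C\psi(hq_t).\tag{9}$$

*1) Scales.* For a large constant $k_0$, let
$$k_1=\lceil\max\{k_0,T,1/\lambda\}\rceil,\qquad k_{j+1}=k_j^{4k_j}.$$
Let $J$ be the number of indices $j\ge1$ with $k_{j+1}\le n/10$. Since $k_{j+1}\le2^{2^{k_j}}$ and $n<10k_{J+2}$,
$$\log^*n\le\log^*k_1+2J+3\le\log^*T+2J+C/\lambda.$$
It therefore suffices to prove $J\le C_1/\lambda$ for a large constant $C_1$. Suppose otherwise.

*2) Bursts.* For a slot $s$ and an index $j\le J$, write $k=k_j$ and consider the following experiment. Empty the system just before slot $s$, and condition on exactly $k$ arrivals in that slot. This event is independent of the gating sequence, and its probability is
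$$\binom nk\xi^k(1-\xi)^{n-k}\ge(\lambda/k)^ke^{-2\lambda}\ge e^{-2C_0}k^{-2k}.\tag{10}$$

Put $x_\tau=k+\lambda\tau$ for $0\le\tau\le\tau_j:=\lfloor(k_{j+1}-k)/\lambda\rfloor$. Let $N_\tau$ count the queues that receive a packet during $[s,s+\tau]$. Then $N_\tau-k$ is binomial with parameters $n-k$ and $1-(1-\xi)^\tau$. As $x_\tau\le n/10$, we have $0.85x_\tau\le\mathbb EN_\tau\le x_\tau$. By Chernoff's bound, the event
$$\tfrac34x_\tau\le N_\tau\le2x_\tau\quad\text{for all }\tau\le\tau_j\tag{11}$$
fails with probability at most $\sum_\tau2e^{-cx_\tau}\le Cke^{-ck}\le1/4$.

Let $H_\tau$ be the number of nonempty queues before service in slot $s+\tau$, and let $d_\tau$ be the number of departures in that slot. Define
$$\Delta_{s,j}=\sum_{\tau<\tau_j}\frac{d_\tau}{x_\tau}\,\mathbf 1\{x_\tau/2\le H_\tau\le2x_\tau\}.$$
Suppose that (11) holds and $\Delta_{s,j}\le1/4$. Induction on $\tau$ then gives
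$$2x_\tau\ge H_\tau\ge N_\tau-\sum_{\tau'<\tau}d_{\tau'}\ge N_\tau-x_\tau\Delta_{s,j}\ge x_\tau/2.$$
In particular, $H_{\tau_j}\ge k_{j+1}/4$.

*3) Some scale is neglected.* By (9) and $x_{\tau+1}\le2x_\tau$,
$$\mathbb E\Delta_{s,j}\le\frac C\lambda\sum_{\tau<\tau_j}\mathbb E\int_{x_\tau}^{x_{\tau+1}}\psi(q_{s+\tau}x)\,\frac{dx}x .$$
Sum this over $j\le J$ and $s\le S$, where $S\ge\max_j\tau_j$. For a fixed slot $t=s+\tau$, the intervals of integration have disjoint interiors. Moreover, $\int_0^\infty\psi(qx)\,dx/x\le2$ for every $q\ge0$. The sum is thus at most $CS/\lambda$.

If $C_1$ is large, some $j$ therefore has $S^{-1}\sum_{s\le S}\mathbb E\Delta_{s,j}\le1/16$. For this $j$, Markov's inequality and (11) show that $H_{\tau_j}\ge k_{j+1}/4$ with probability at least $1/2$, on average over $s\le S$.

By Lemma 1, the system that was not emptied has at least as many packets. By (10), its expected backlog, averaged over slots $\tau_j+1,\ldots,\tau_j+S$, is at least
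$$e^{-2C_0}k_j^{-2k_j}\,k_{j+1}/8\ge2C_0k_j\ge2\lambda T .$$
The $\tau_j$ do not depend on $S$, so letting $S\to\infty$ contradicts the bound $\lambda T$. ∎

### C. Proof of Theorem 3

*Parts 1 and 2.* With probability $e^{-100\pi}(\pi n^{-4})^n$, the disc of radius $10$ about the origin contains exactly $n$ SAPs, placed as in (2). Condition on this event.

A point $y$ with $\|y\|>10$ lies in one of their cells only if the disc of radius $\|y\|-10$ about $y$ contains no SAP. So the expected total area of these cells is bounded, and the area is at most $C$ with probability at least $1/2$. The discs prescribed for the UEs in (2) lie in the correct cells. Given the area bound, all UEs fall in them with probability at least $(cn^{-4})^{Kn}$.

Thus an $n$-cluster occurs at the origin with probability at least $e^{-Cn\ln n}$. By the ergodic theorem for shifts in $20\mathbb Z^2$, disjoint $n$-clusters have density at least $e^{-Cn\ln n}$.

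Take $n=\lceil CL\rceil$ for RS and RR, and $n=\lceil C/\xi\rceil$ for a general scheduler. By parts 3 and 1 of Theorem 2, respectively, every such cluster contains a UE with $\mathbf D_u>T$. This proves both bounds.

*Part 3.* Let $n=\lfloor c/(\xi\log^*(1/\xi))\rfloor$ with $c$ small, and let $a=n^{1/10}$. Tile the plane by squares of side $a$. The *radius* of a cell is the largest distance from its SAP to one of its points.

Call a SAP *special* if its square contains more than $a^3$ SAPs, or if its cell has radius at least $a$. Call it *ordinary* otherwise. Special SAPs use odd slots and ordinary SAPs use even slots. Each runs RR on its own slots, so a round has $2K$ slots.

*1) Special SAPs.* Join special SAPs at distance at most $n^2$, and call the connected components *groups*. A group is *served* if it has at most $n$ members and all their cells have radius at most $n$. Other groups stay silent.

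Served groups use the gating of Theorem 1, with $2K$ in place of $K$, $\varepsilon=1/2$ and target $K+1$. The even slots play the role of UEs without traffic. Our choice of $n$ meets the load condition.

A square of side $n^2/2$ meets at most one group. A UE $u$ of a served group is within $n$ of its SAP, and at least $n^2/2$ away from all other groups. The other served groups therefore contribute $\sum_xg_{ux}\le Cn(n/n^2)^\alpha=o(1)$. By (1) and Theorem 1, $\mathbf D_u\le K+1$.

*2) Ordinary SAPs.* Let $\eta=1/(10K)$. Independently in each round, the ordinary SAPs use the common gating probability $a^{-3}$ with probability $\eta$, and $1$ otherwise.

Fix a position in the round, let $Y_u$ be the length of queue $u$ before service, and put $\rho=2K\xi$. Ordinary links are shorter than $a$, and each square has at most $a^3$ ordinary SAPs. Hence $\sum_xg_{ux}\le Ca^3$, where the sum is over ordinary interferers. By (1) and Jensen's inequality, a nonempty queue is served with probability at least $\mu=ca^{-3}$ per round, whatever the other queues hold.

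Put $B=\mu/(8\rho)$, which exceeds $2$ for small $\xi$. For two UEs $u,v$ in this position, let $m_r$ be the mean of $B^{Y_u+Y_v}$ in round $r$. Then
$$m_{r+1}\le e^{\mu/4}\bigl((1-\mu/2)m_r+\mu/2\bigr),$$
so $m_r\le4$ by induction. Consequently,
$$\mathbb P(Y_u\ge1,Y_v\ge1)\le4B^{-2},\qquad\mathbb E[Y_u;Y_u\ge2]\le8B^{-2}.$$

Counting only rounds with gating probability $1$, the departure probability of $u$ is at least
$$(1-\eta)\Bigl(\mathbb P(Y_u\ge1)-\sum_{v\ne u}g_{ux_v}\mathbb P(Y_u\ge1,Y_v\ge1)\Bigr).$$
Its time average is at most $\rho$. Therefore
$$\overline Y_u\le\frac\rho{1-\eta}+Ca^9\rho^2=\rho\Bigl(\frac1{1-\eta}+o(1)\Bigr).$$
By (3) with $2K$ in place of $K$, every ordinary UE has $\mathbf D_u\le K+1$.

*3) Special SAPs are rare.* Let $N$ be the number of special SAPs in a square of the tiling. We claim that for large $a$,
$$\mathbb P(N\ge k)\le e^{-a}a^{-k/2000}\qquad(k\ge1).\tag{12}$$

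The square contains at least $m=\max\{k,\lceil a^3\rceil\}$ SAPs with probability at most $(e/a)^m$. It remains to count SAPs whose cells have radius at least $a$. For each such SAP $x$ there is a unit vector $\nu_x$ such that the open disc of radius $a$ about $x+a\nu_x$ contains no SAP. That disc contains one of a bounded number of grid squares of side $a/2$. So such an $x$ exists with probability at most $Ce^{-a^2/4}$, which suffices for $k\le a^{3/2}$.

For $k>a^{3/2}$, sort these SAPs into $576$ classes, according to $16$ subsquares of side $a/4$ for $x$ and $36$ equal sectors for $\nu_x$. Let $x,x'$ belong to a class with central direction $\nu$. The empty disc at $x$ gives
$$\langle x'-x,\nu_x\rangle\le\|x'-x\|^2/(2a)\le0.18\|x'-x\|.$$
Also $\|\nu_x-\nu\|\le0.09$. Using the disc at $x'$ in the same way, we obtain $|\langle x'-x,\nu\rangle|\le0.27\|x'-x\|$.

In suitable axes at $45^\circ$ to $\nu$, each class is therefore a chain that increases in both coordinates. As in [11], the expected number of $m$-point chains in a square of area $a^2$ is $a^{2m}/(m!)^2\le(ea/m)^{2m}$. Take $m=\lceil k/576\rceil$ and sum over the classes. The result is at most $a^{-k/1000}$ for large $a$, which completes the proof of (12).

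*4) The outage.* By (12), $\mathbb Ea^{N/4000}\le1+e^{-a}$. The variable $N$ depends only on the SAPs within $2a$ of its square. So the squares split into $25$ classes, each with independent counts.

Fix a square $\mathcal Q$. Only polynomially many squares lie within $n^3$ of it. By Markov's inequality in each class, they contain more than $n$ special SAPs with probability at most $50a^{-n/100000}$. The probability that some SAP in them has cell radius above $n$ is at most $n^Ce^{-n^2/4}$.

If neither event occurs, every SAP in $\mathcal Q$ is ordinary or belongs to a served group. By the Cauchy–Schwarz inequality, the expected number of remaining SAPs in $\mathcal Q$ is at most $2a^2e^{-cn\ln n}$. The ergodic theorem gives $P_{\rm out}(T)\le2e^{-cn\ln n}$, and substituting the value of $n$ proves part 3. ∎
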